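# Hit-and-Run from a Corner via a Monotone Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Lovász–Vempala theorem that hit-and-run mixes rapidly from a cold start. For the uniform distribution on a convex body in $\mathbb{R}^n$ that contains a ball of radius $r$ and lies in a ball of radius $R$, we show that the spectral gap is at least $r^2/(20000\,n^2R^2)$. The proof is the Cauchy–Schwarz inequality on each chord, with weights read off from a Brenier map. It uses no isoperimetric or Poincaré inequality.

## 1 Introduction

Suppose we want a uniform random point of a convex body $K\subseteq\mathbb{R}^n$ and know only one point inside it. We can start a random walk there, but the point may lie in a sharp corner, where a walk with a fixed step length rejects nearly all its moves. *Hit-and-run* [14] never rejects a move. One step from $x$ is as follows:

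- Choose a unit vector $\theta$ uniformly at random.
- Replace $x$ by a uniform point of the chord $K\cap(x+\mathbb{R}\theta)$.

The uniform distribution $\pi_K$ is stationary. Lovász [10] proved rapid mixing when the initial density relative to $\pi_K$ is bounded by a constant. Lovász and Vempala [11] then showed that a bound $M$ on this density costs only a factor of order $\ln M$. Our purpose is to reprove their theorem. The statement below is theirs, with $20000$ in place of $10^{10}$.

**Theorem 1.1** *Suppose that the convex body $K\subseteq\mathbb{R}^n$ contains a ball of radius $r$ and lies in a ball of radius $R$. Let $\varepsilon>0$, and let $\sigma$ be a distribution on $K$ with $d\sigma/d\pi_K\le M$ outside some set $S$ satisfying $\sigma(S)\le\varepsilon/2$. Write $\sigma^m$ for the distribution reached from $\sigma$ in $m$ steps of hit-and-run. Then the total variation distance satisfies $d_{tv}(\sigma^m,\pi_K)<\varepsilon$ whenever*

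$$m>20000\,\frac{n^2R^2}{r^2}\ln\frac{M}{\varepsilon}.$$

As in [11], a start at a single point is handled by taking one step first.

**Corollary 1.2** *Let $K$ be as in Theorem 1.1, and let $0<\varepsilon\le1/2$. If the walk starts at a point of $K$ at distance $d>0$ from the boundary, then $d_{tv}(\sigma^m,\pi_K)<\varepsilon$ whenever*

$$m>10^5\,\frac{n^3R^2}{r^2}\ln\frac{R}{d\varepsilon}.$$

The proof in [11] goes through conductance. It needs a weighted isoperimetric inequality derived from the Localization Lemma, several estimates on step lengths, the overlap lemma of [10], and a Cheeger-type theorem. For isotropic bodies, a better dependence on $n$ from a warm start was later obtained by Chen and Eldan [5] and by Zhang [16].

The work closest to ours is that of Kook and Vempala [9], who bound the spectral gap directly. Given a function $f$ of mean zero, they solve $\operatorname{div}u=f$ in the Sobolev space $H_0^1$ and use $\theta^TDu\,\theta$, which integrates to zero along chords in direction $\theta$, as a dual certificate. The size of $Du$ is governed by the Babuška–Aziz constant of $K$. They bound this by a Poincaré constant weighted by the distance to the boundary, and bound that in turn using the $L^1$ Poincaré inequality on a shrunken copy of $K$. Banerjee et al. [3] give another geometric argument, based on an explicit radial vector field.

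From [9] we take the idea of differentiating, along chords, a vector field that vanishes on the boundary. The distance weight and the shrunken copy also appear there, and a concave weight is central in [11]. What is new here is that a different use of Cauchy–Schwarz requires only *one-sided, pointwise* bounds on the derivative of the field. A monotone map supplies such bounds at once, so the divergence equation and the chain of functional inequalities behind it are not needed. Beyond basic real analysis, we use two classical qualitative facts: Brenier's theorem on the existence of monotone transport maps, and Alexandrov's theorem on second derivatives of convex functions.

Applying the arithmetic–geometric mean inequality to the Jacobian of a transport map is an idea of Knothe [8] and Gromov [7]. In sampling, Ascolani, Lavenant and Zanella [2] used triangular transport maps to prove entropy contraction for the Gibbs sampler and hit-and-run on smooth, strongly logconcave densities. Fernandez [6] used mass transport for $\ell_0$-isoperimetry in convex bodies.

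We treat only the uniform distribution, and do not reprove the conductance bound of [11] or its extension to exponential densities. Nor do we recover the sharper bound of [9], in which the Poincaré constant of $K$ replaces $R^2$.

### 1.1 Overview of the proof

Inner products and norms of functions are those of $L^2(\pi_K)$. We write $B$ for the unit ball and $\mathsf{E}$ for expectation over a uniform unit vector $\theta$. Let $P_\theta f(x)$ be the average of $f$ over the chord through $x$ in direction $\theta$. The transition operator of hit-and-run is $P=\mathsf{E}P_\theta$. Each $P_\theta$ is an orthogonal projection, so $P$ is self-adjoint and positive semidefinite. Throughout, $K$ is as in Theorem 1.1 and

$$\gamma=\frac{r^2}{20000\,n^2R^2}.$$

To get spectral gap $\gamma$, it is enough to show that $\langle f,Pf\rangle\le(1-\gamma)\|f\|^2$ when $f$ is supported on a set $A$ of at most half the volume (Section 4). This holds if some monotone deformation of $K$ fixes the boundary and, at almost every point of $A$, stretches a random direction slightly in harmonic mean (Section 2).

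To find the deformation, we map $A$ monotonically onto a larger set that stays away from the boundary. We then move each point a little towards its image, damping the motion near the boundary by a concave weight (Section 3). Away from the boundary, the stretching comes from the gain in volume. Near the boundary, however sharp the corner, it comes from the concavity of the weight.

## 2 A weighted inequality along chords

Call a map $\Phi:K\to\mathbb{R}^n$ *admissible* if it fixes every point of $\partial K$, is differentiable almost everywhere, and satisfies

$$(\Phi(x)-\Phi(y))^T(x-y)\ge\tfrac12|x-y|^2\qquad(x,y\in K).\tag{1}$$

Its *stretch* at $x$ in direction $\theta$ is $J(x,\theta)=\theta^TD\Phi(x)\theta$. By (1), $J\ge1/2$ wherever it is defined.

The next lemma is a form of Schur's test.

**Lemma 2.1** *If $\Phi$ is admissible, then for every $f\in L^2(\pi_K)$,*

$$\langle f,Pf\rangle\le\int_K f(x)^2\;\mathsf{E}\frac1{J(x,\theta)}\;d\pi_K(x).$$

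**Proof.** Fix $\theta$, and consider the chords $C=\{p+t\theta:0\le t\le\ell\}$ of $K$ in this direction. By Fubini's theorem, for almost every such chord, $\Phi$ is differentiable at almost every point of $C$. The function $t\mapsto\theta^T(\Phi(p+t\theta)-p)$ is increasing by (1). It goes from $0$ to $\ell$, because $\Phi$ fixes the ends of $C$, and its derivative is $J$ almost everywhere. The integral of the derivative of an increasing function is at most its total increase, so $\int_CJ\le\ell$. By Cauchy–Schwarz,

$$\int_C f\,P_\theta f=\frac1\ell\left(\int_Cf\right)^2\le\frac1\ell\int_CJ\int_C\frac{f^2}{J}\le\int_C\frac{f^2}{J}.$$

Integrate over the chords in direction $\theta$, and then average over $\theta$. $\square$

## 3 Stretching a set inside the body

We use the following standard form of the Brenier map.

**Theorem 3.1** (Brenier, Alexandrov) *Let $A\subseteq\mathbb{R}^n$ be a bounded measurable set of positive volume, and let $L$ be a convex body. There is a map $T:\mathbb{R}^n\to L$ such that*

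(a) *$(T(x)-T(y))^T(x-y)\ge0$ for all $x,y$;*

(b) *at almost every $x$, $T$ is differentiable and $DT(x)$ is symmetric and positive semidefinite;*

(c) *$\det DT(x)\ge\mathrm{vol}(L)/\mathrm{vol}(A)$ for almost every $x\in A$.*

**Remark:** Here is how this form follows from the usual statements. Brenier's theorem [4, 12] gives a convex function $\psi$ whose gradient carries the uniform distribution on $A$ to the uniform distribution on $L$. Replace $\psi$ by the supremum of its affine minorants with slope in $L$. It is then finite on $\mathbb{R}^n$, all its subgradients lie in $L$, and its gradient is unchanged almost everywhere on $A$. Let $T(x)$ be any subgradient at $x$. Then (a) follows from convexity, and (b) is Alexandrov's theorem [1], in the form of [15, Theorem 14.25].

For (c), let $x$ be a density point of $A$ at which (b) holds. As $t\to0$, the image of $x+tB$ lies in a set of volume $(\det DT(x)+o(1))\mathrm{vol}(tB)$. This set receives probability at least $(1-o(1))\mathrm{vol}(tB)/\mathrm{vol}(A)$, and the target density is $1/\mathrm{vol}(L)$, which gives (c). In fact equality holds [13].

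**Lemma 3.2** *For every measurable $A\subseteq K$ with $0<\pi_K(A)\le1/2$, there is an admissible map whose stretch satisfies*

$$\mathsf{E}\frac1{J(x,\theta)}\le1-\gamma\qquad\text{for almost every }x\in A.$$

**Proof.** Choose the origin so that $rB\subseteq K$, and put

$$\delta=\frac r{4n},\qquad L=\Big(1-\frac1{4n}\Big)K,\qquad w(x)=\min\{\delta,\operatorname{dist}(x,\partial K)\}.$$

On $K$, the distance to the boundary is the infimum of the distances to the supporting hyperplanes, so $w$ is concave and $1$-Lipschitz. By convexity $L+\delta B\subseteq K$, so $w=\delta$ on $L$. By Bernoulli's inequality, $\mathrm{vol}(L)\ge\frac34\mathrm{vol}(K)\ge\frac32\mathrm{vol}(A)$.

Take $T$ from Theorem 3.1, and for $x\in K$ define

$$\Phi(x)=x+\eta\,w(x)v(x),\qquad\text{where}\quad v(x)=T(x)-x,\quad\eta=\frac r{1000R^2}.$$

This map fixes $\partial K$ and is differentiable almost everywhere. To check (1), write

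$$w(x)v(x)-w(y)v(y)=w(x)\big(v(x)-v(y)\big)+\big(w(x)-w(y)\big)v(y).$$

By (a) and the bound $|v|\le2R$, the inner product of this vector with $x-y$ is at least $-(\delta+2R)|x-y|^2$. Since $\eta(\delta+2R)\le1/2$, the map $\Phi$ is admissible.

Now fix a point $x\in A$, interior to $K$, at which $w$ is differentiable and (b) and (c) hold. Almost every point of $A$ qualifies. At this point,

$$J=1+\eta\Big(w\,(\theta^TDT\,\theta-1)+(\theta^Tv)(\theta^T\nabla w)\Big).$$

The arithmetic–geometric mean inequality for the eigenvalues of $DT$ gives

$$\operatorname{tr}DT\ge n(3/2)^{1/n}\ge n+\ln(3/2)>n+\tfrac25.$$

We have no upper bound on $DT$, but none is needed, since scaling $DT$ down can only decrease $J$. Let $H$ be the multiple of $DT$ with trace $n+\frac25$, and set

$$X=w\,(\theta^TH\theta-1)+(\theta^Tv)(\theta^T\nabla w).$$

Then $J\ge1+\eta X$, and $\eta X\ge-\eta(\delta+2R)\ge-1/2$. It remains to estimate two moments of $X$.

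By concavity, $v^T\nabla w\ge w(T(x))-w(x)=\delta-w$. Since $\mathsf{E}\,\theta\theta^T=I/n$ and $w\le\delta$,

$$\mathsf{E}X=\frac1n\Big(\frac25w+v^T\nabla w\Big)\ge\frac1n\Big(\delta-\frac35w\Big)\ge\frac{2\delta}{5n}=\frac r{10n^2}.\tag{2}$$

For any vector $a$ we have $\mathsf{E}(\theta^Ta)^4=3|a|^4/(n(n+2))$. So by Cauchy–Schwarz, a product $(\theta^Ta)(\theta^Tb)$ has root mean square at most $2|a||b|/n$. Expanding $H$ in an eigenbasis and using the triangle inequality, we see that $\theta^TH\theta$ has root mean square at most $2\operatorname{tr}H/n\le3$. Hence

$$\sqrt{\mathsf{E}X^2}\le4\delta+\frac{4R}n\le\frac{5R}n.\tag{3}$$

For $t\ge-1/2$ we have $1/(1+t)\le1-t+2t^2$. With (2) and (3), this gives

$$\mathsf{E}\frac1J\le1-\eta\,\mathsf{E}X+2\eta^2\,\mathsf{E}X^2\le1-\frac{\eta r}{10n^2}+\frac{50\eta^2R^2}{n^2}=1-\gamma.\qquad\square$$

## 4 A bound on the spectral gap

We pass to arbitrary functions by the usual device of splitting at a median.

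**Theorem 4.1** *Let $K$ be as in Theorem 1.1. If $f\in L^2(\pi_K)$ has mean zero, then $\|Pf\|\le(1-\gamma)\|f\|$.*

**Proof.** Let $c$ be a median of $f$, and split $g=f-c$ into its positive and negative parts, $g=g_+-g_-$. Each part vanishes outside a set of measure at most $1/2$, so Lemmas 2.1 and 3.2 give $\langle g_\pm,Pg_\pm\rangle\le(1-\gamma)\|g_\pm\|^2$. Since $\langle g_+,Pg_-\rangle\ge0$,

$$\langle g,Pg\rangle\le\langle g_+,Pg_+\rangle+\langle g_-,Pg_-\rangle\le(1-\gamma)\|g\|^2.$$

The operator $I-P$ is self-adjoint and annihilates constants. Therefore

$$\langle f,(I-P)f\rangle=\langle g,(I-P)g\rangle\ge\gamma\|f-c\|^2\ge\gamma\|f\|^2.$$

Thus $0\preceq P\preceq(1-\gamma)I$ on the invariant subspace of functions of mean zero, and the norm bound follows. $\square$

## 5 Proof of the mixing bounds

**Proof of Theorem 1.1.** Let $h$ equal $d\sigma/d\pi_K$ outside $S$ and $0$ on $S$. Its mean is $\bar h=1-\sigma(S)$, and $\|h-\bar h\|\le\|h\|\le M$. Since $P$ is self-adjoint, $m$ steps take the density $h$ to $P^mh$. They take the restriction of $\sigma$ to $S$ to some measure $\tau$ of total mass $\sigma(S)$. So for every measurable $U\subseteq K$,

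$$\sigma^m(U)-\pi_K(U)=\int_UP^m(h-\bar h)\,d\pi_K+\big(\tau(U)-\sigma(S)\pi_K(U)\big).$$

The last term is a difference of two numbers in $[0,\varepsilon/2]$. The integrand has mean zero, so the absolute value of the integral is at most half the $L^1$ norm of the integrand, and hence at most half its $L^2$ norm. By Theorem 4.1,

$$d_{tv}(\sigma^m,\pi_K)\le\frac M2e^{-\gamma m}+\frac\varepsilon2.$$

This is less than $\varepsilon$ when $m>\gamma^{-1}\ln(M/\varepsilon)$. $\square$

**Proof of Corollary 1.2.** Let $x$ be the starting point, and let $\ell(x,y)\ge2d$ be the length of the chord through $x$ and $y$. In polar coordinates about $x$, one sees that the first step has Lebesgue density

$$\frac{2}{n\,\mathrm{vol}(B)\,\ell(x,y)\,|y-x|^{n-1}}.$$

Every chord through $x$ meets $S=x+(\varepsilon d/2)B$ in a segment of length $\varepsilon d$, so this step lands in $S$ with probability at most $\varepsilon/2$. Since $\mathrm{vol}(K)\le R^n\mathrm{vol}(B)$, its density relative to $\pi_K$ outside $S$ is at most

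$$M=\frac{R^n}{d\,(\varepsilon d/2)^{n-1}}.$$

As $R/(d\varepsilon)\ge2$, we have $\ln(M/\varepsilon)\le n\ln(2R/(d\varepsilon))\le2n\ln(R/(d\varepsilon))$. The assumption on $m$ therefore gives $m-1>\gamma^{-1}\ln(M/\varepsilon)$, and Theorem 1.1 applies to the remaining $m-1$ steps. $\square$
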